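# ADDITIVE STRUCTURE IS FORCED BY BLOCKWISE SUFFICIENT DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Additive indices are usually introduced into nonlinear sufficient dimension reduction as a modelling choice. We show that they follow from a condition that does not mention addition. If, in an analytic regression, every block of predictors can be replaced by $r$ piecewise smooth statistics without loss of information, then at most $3r-1$ additive indices are sufficient. This holds for any number of predictors and any positive design density. Under either of two redundancy conditions, $r$ indices suffice and are essentially unique. This is a regression counterpart of the Darmois–Koopman–Pitman theorem without conditional independence, and it extends the smooth form of the Debreu–Gorman separability theorem from one index to several. We also find the sharp threshold $p\ge 2r$ for identifying $r$ additive indices in general position under an unknown link. Under finite smoothness, the indices can be estimated at the one-dimensional minimax rate without the linear design condition.

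*Key words and phrases:* Additive index, identifiability, minimax rate, nonlinear dimension reduction, separability, sufficiency.

## 1. Introduction

In nonlinear sufficient dimension reduction (SDR), with predictor $X=(X_1,\dots,X_p)$ and response $Y$, a statistic $F(X)$ is sufficient if $Y\perp X\mid F(X)$. Sliced inverse regression (Li (1991)) looks for a linear $F$, while the general theory leaves $F$ unstructured (Lee, Li, and Chiaromonte (2013); Choi, Tang, and Li (2026)). Lian and Wang (2016) proposed the intermediate form

$$F(x)=f_1(x_1)+\cdots+f_p(x_p),\qquad f_j:[0,1]\to R^r. \tag{1.1}$$

Under a linear design condition, they showed that kernel sliced inverse regression then converges at essentially the one-dimensional rate. Their work leaves three questions. Which regressions have a short reduction of the form (1.1)? When is it unique? Can it be estimated at that rate without the design condition?

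The form (1.1) has an evident consequence. For every block $A\subset\{1,\dots,p\}$, there is an $r$-dimensional statistic $T_A$, namely $\sum_{j\in A}f_j$, with

$$Y\perp X\mid (T_A(X_A),X_{A^c}). \tag{1.2}$$

This is a nonlinear version of partial SDR (Chiaromonte, Cook, and Li (2002)). Our main result is the converse. If (1.2) holds for all blocks, with arbitrary and apparently unrelated smooth maps $T_A$, then there is an additive reduction of nearly the same dimension. Thus no other nonlinear structure, however it is parametrized, can be substantially more parsimonious than (1.1) on all blocks.

Two classical results are of this kind. The Darmois–Koopman–Pitman theorem derives additive sufficient statistics from low-dimensional ones, for observations that are independent given the parameter (Koopman (1936); Barankin and Maitra (1963)). In regression, that assumption would make the predictors independent given $Y$. The separability theorem of Leontief (1947), Debreu (1960), and Gorman (1968) needs no independence, but treats $r=1$. Higher-dimensional abelian groups arise from related hypotheses in web geometry and model theory (Goldberg (1988); Chernikov, Peterzil, and Starchenko (2024)), where each argument carries the full dimension of the group. Here each predictor is a scalar and the block dimensions may vary arbitrarily. Draisma and Kuttler (2014) study a multilinear analogue, tensors all of whose flattenings have bounded rank. As they do, we use a bounded set of variables that witnesses the largest rank.

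For uniqueness and estimation, Horowitz and Mammen (2007) treat one additive index with an unknown link, and compositions built from univariate links. For several indices, uniqueness is known for links of special forms. These include quadratic forms (Anderson and Rubin (1956)), sums of products (Kruskal (1977); Allman, Matias, and Rhodes (2009)), and sums of univariate functions (arXiv:2612.09318; arXiv:2612.38050). We allow an unknown multivariate link.

In Section 2, we state the characterization. Section 3 deals with uniqueness and convergence rates. Section 4 contains examples that show which conditions are sharp, and Section 5 discusses what remains open. The proofs of the theorems are in the supplementary material at the end of the paper.

## 2. Additive Structure from Blockwise Reduction

We use the following assumptions.

(A) $X$ has an almost everywhere positive density on $[0,1]^p$.

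(B) The conditional law of $Y$ is determined by finitely or countably many probabilities $m_h(x)=P(Y\in\mathcal Y_h\mid X=x)$. They are not all constant, and they extend holomorphically to $\Omega^p$, for some open complex rectangle $\Omega\supset[0,1]$.

Assumption (A) places no other restriction on the dependence among the predictors. For a response with finitely many slices, (B) says only that the slice probabilities are real analytic on the closed cube. Finite smoothness is considered in Section 3.

Some regularity of the statistics is necessary, since interleaving digits gives an injective measurable additive index. We call a map *regular* if it is $C^1$ on an open set of full measure. An *additive reduction* is a sufficient statistic (1.1) with regular $f_j$. Let $d_{\rm add}$ be the least number of components of an additive reduction. Let $d(A)$ be the least dimension of a regular $T_A$ satisfying (1.2), and put

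$$d=d(\{1,\dots,p\}),\qquad \rho=\max_A d(A).$$

Thus $d$ is the nonlinear structural dimension, and we call $\rho$ the *block dimension*. Clearly $d\le\rho\le d_{\rm add}$.

We treat $m=(m_1,m_2,\dots)$ and all indices as row vectors, and write $\nabla_Am$ for the matrix with rows $\partial_jm$, $j\in A$. Let

$$\mathcal G_A(x_A)=\operatorname{span}\{\nabla_Am_h(x_A,z):h\ge1,\ z\in[0,1]^{A^c}\}\subset R^A .$$

The following rank criterion goes back to Leontief (1947) and Abelson (1980).

**Proposition 1.** *Under* (A) *and* (B)*, $d(A)=\max_{x_A}\dim\mathcal G_A(x_A)$. For each regular $T_A$ satisfying* (1.2)*,*

$$\mathcal G_A(x_A)\subset\operatorname{col}\nabla T_A(x_A)\quad\text{on a dense open set.} \tag{2.1}$$

*Moreover, $\rho\le r$ as soon as $d(A)\le r$ for all blocks of size $r+1$.*

**Proof.** On a dense open set, $\nabla T_A$ has locally constant rank. There we choose $C^1$ coordinates $(t,t')$, with $t$ of that dimension, in which $T_A$ depends only on $t$. By (1.2), the continuous function $m$ is almost everywhere a function of $(t,x_{A^c})$, so it is free of $t'$. This gives (2.1). Lower semicontinuity of rank then gives $\max\dim\mathcal G_A\le d(A)$.

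Conversely, choose $\max\dim\mathcal G_A$ functions $m_h(\cdot,z)$ whose gradients are independent at one point, and hence on an open set of full measure. Near each point of this set they determine all the functions $m_h(\cdot,z)$. Cover the set, up to a null set, by countably many disjoint open cubes on which this holds. Adding a different even integer to the first chosen function on each cube yields a regular $T_A$.

Finally, if $\dim\mathcal G_A>r$, then $\mathcal G_A$ projects onto $R^I$ for some $I\subset A$ of size $r+1$, and $d(I)=r+1$. ∎

**Theorem 1.** *If* (A) *and* (B) *hold, there are a set $S$ of at most $2\rho-1$ predictors and a regular additive map $F$ of the others, with at most $\rho$ components, such that $Y\perp X\mid(X_S,F(X_{S^c}))$. In particular, for every $p$,*

$$\rho\le d_{\rm add}\le 3\rho-1 .$$

*If $d=\rho$, one can take $|S|=\rho$, so that $d_{\rm add}\le2\rho$. This last bound is attained for every $\rho$.*

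The theorem has no nondegeneracy hypothesis, and its conclusion is conditional independence on the whole cube. The exceptional set disappears when the information is spread over enough predictors, in either of two senses.

(C) There are three disjoint groups of predictors such that the regression on each group, with all other predictors fixed at some value, still has block dimension $\rho$.

(D) After any two rows are deleted, $\nabla m$ still has rank $\rho$ at some point.

Condition (C) resembles the three-view conditions for latent class models, and it allows a binary response with any number of indices. Condition (D) requires a richer response, but can hold with only $p=\rho+2$ predictors. For $\rho=1$, both say that at least three predictors are relevant, which is Debreu's condition.

**Theorem 2.** *If* (A)*,* (B)*, and either* (C) *or* (D) *hold, then $d_{\rm add}=\rho$. Any two additive reductions $F,\tilde F$ with $\rho$ components satisfy, for one invertible matrix $\Lambda$,*

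$$\tilde f_j'=f_j'\Lambda\quad\text{almost everywhere},\qquad j=1,\dots,p. \tag{2.2}$$

*For every $\rho$, the equality $d_{\rm add}=\rho$ can fail if "three" is replaced by "two" in* (C)*, or "two" by "one" in* (D)*.*

The $f_j$ that we construct are primitives of meromorphic functions plus step functions. Singularities cannot be excluded. If $m$ is a nonconstant affine function of $\prod_j(x_j-1/2)$ and $p\ge3$, then $\rho=1$, and (2.2) forces $f_j'$ to be proportional to $1/(x_j-1/2)$.

## 3. Uniqueness and Estimation of the Additive Indices

In linear SDR, the target is the intersection of all sufficient spaces. This definition fails for additive reductions: every coordinatewise increasing diffeomorphism of $X$ is one, so the intersection is trivial. The target must instead be the shortest additive reduction, provided that it is unique.

For an additive reduction $F$ with $r$ components, call a set $I$ of $r$ predictors a *basis* if the vectors $f_j'(x_j)$, $j\in I$, are independent almost everywhere. When there are two disjoint bases, $r=\rho$ holds exactly when the link is not constant along a fixed direction on any open set; see Section S4.

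**Theorem 3.** *Assume* (A) *and* (B)*, and let $F$ be an additive reduction with $r=\rho$ components. Suppose that one of the following holds.*

(i) *After any one predictor is deleted, two disjoint bases remain.*

(ii) *Every set of $r$ predictors is a basis, and $p\ge2r$.*

(iii) *$d=r$, and after any one predictor is deleted a basis remains.*

*Then every additive reduction with $r$ components satisfies* (2.2)*. For every $r\ge2$, the bound in* (ii) *cannot be lowered to $p\ge 2r-1$.*

Condition (i) is the row deletion condition of Anderson and Rubin (1956). It therefore remains sufficient when the loadings are nonlinear and the link is unknown.

We now replace analyticity by Hölder smoothness, and (C) by a quantitative version. Fix $p,r,H,\beta$, and $L$, and let $\mathcal M$ be the class of distributions satisfying the following.

(E) $Y\in\{1,\dots,H\}$, and the density of $X$ on $[0,1]^p$ lies between $1/L$ and $L$. The function $m$ is defined on $U=(-1,2)^p$ and has Hölder norm $\|m\|_{C^\beta}\le L$. All the spaces $\mathcal G_A$, formed on $U$, have dimension at most $r$.

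(F) There are six disjoint sets $I_a,J_a$, $a=1,2,3$, with $|I_a|=r$, such that $\int_{[0,1]^{J_a}}\nabla_{I_a}m(\nabla_{I_a}m)^Tdx_{J_a}$ has all eigenvalues at least $1/L$, for all values of the other variables.

Assumption (E) is the differential form of (1.2). It is imposed on a neighborhood of the cube to avoid boundary effects. The sets in (F) need not be known, and $J_a$ may be empty. We assume neither additivity, nor the linear design condition, nor any smoothness of the design.

**Theorem 4.** *Let $\beta\ge r/2+2$. There is a finite product grid on $[0,1]^p$, depending only on $\mathcal M$, with the following property. For each member of $\mathcal M$, there is an additive $F$ with $r$ components such that $m=g_Q(F)$ on each cell $Q$. The $C^\beta$ norms of $F$ and $g_Q$, and the matrices $(\nabla_{I_a}F)^{-1}$, are uniformly bounded. From an i.i.d. sample of size $n$ one can construct $\hat m$ and an additive $\tilde F$ with $r$ components such that, uniformly over $\mathcal M$,*

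$$\|\hat m-m\|_2^2=O_p\big(n^{-2\beta/(2\beta+r)}\big),\qquad \inf_{\Lambda,s}\|\tilde F\Lambda+s-F\|_2^2=O_p\big(n^{-2\beta/(2\beta+1)}\big).$$

*Here $\Lambda$ ranges over $r\times r$ matrices and $s$ over additive functions constant on the cells. Both rates are minimax when $p\ge6r$, $H\ge 2$, and $L$ is large.*

The infimum corresponds to the ambiguity in (2.2). Since the cell containing $X$ is observed, $s$ does not affect the information in the reduction. The second rate is the one-dimensional rate sought by Lian and Wang (2016), and its exponent involves neither $p$ nor $r$.

## 4. Examples

### 4.1. The gap between block and additive dimension

Let $p=2r$ and $\phi(u,v)=u^2+uv+v^2$. Let $Y$ take $r+1$ values, with

$$m_h(x)=\phi(x_{2h-1},x_{2h})/(3r),\qquad h=1,\dots,r.$$

Then $d(A)$ is the number of pairs $\{2h-1,2h\}$ that meet $A$, so $d=\rho=r$. The odd and the even predictors form two groups of block dimension $r$, and $\nabla m$ keeps rank $r$ when one row is deleted. We show that nevertheless $d_{\rm add}=2r$. This proves the sharpness claims in Theorems 1 and 2.

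Suppose that an additive reduction has fewer than $2r$ components. Take a small box on which (2.1) holds for the full block and every set of rows $f_j'(x_j)$ has constant rank. Choose a minimal dependent set of rows. On a smaller box, Cramer's rule gives a relation $\sum\xi_jf_j'=0$ on this set, with each $\xi_j$ nonzero and free of $x_j$. By (2.1), $\sum\xi_j\partial_jm=0$. The set therefore contains a whole pair, say $\{1,2\}$, and

$$\frac{2x_1+x_2}{x_1+2x_2}=-\frac{\xi_2}{\xi_1}.$$

With the other variables fixed, the right side is a function of $x_1$ times a function of $x_2$. The left side is not, because its logarithm has a nonzero mixed derivative off the diagonal.

### 4.2. Failure of uniqueness

Let $r\ge2$ and $p=2r-1$. Take an orthogonal matrix $(O_1,O_2)$, where $O_1$ has $r$ columns and no vanishing $r\times r$ minor. For a binary response, let

$$p\,m_1(x)=|x^TO_1|^2=|x|^2-|x^TO_2|^2 .$$

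Both $x^TO_1$ and $(x^TO_2,|x|^2)$ are additive reductions with $r$ components, and they violate (2.2). If $|A|=r$ and $x_A$ is generic, then as $x_{A^c}$ varies, $x^TO_1$ fills an open piece of an affine hyperplane that misses the origin. Hence $\rho=r$, and the threshold in Theorem 3(ii) is sharp.

The spare predictor in Theorem 3(i) is also needed. If $3m_1=x_1x_2+x_3+x_4$, then $\rho=2$, and

$$\big(cx_1+x_2/c,\ \ x_3+x_4-c^2x_1^2/2-x_2^2/(2c^2)\big),\qquad c>0,$$

are inequivalent additive reductions, each with the disjoint bases $\{1,3\}$ and $\{2,4\}$.

## 5. Conclusion and Discussion

We have shown that an analytic regression has a short additive reduction if and only if all its blocks of predictors have short reductions. With modest redundancy the two dimensions agree and the indices are unique. Under a quantitative form of this redundancy, they are estimable at the one-dimensional rate. These results give additive SDR a population target that does not depend on the design or on a kernel.

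Some questions remain. When $d<\rho$, we have not determined the best factor in Theorem 1. Over all regressions it lies between two and three, and we conjecture that it is two. We also do not know whether (C) and (D) can both be replaced by the condition that fixing any two predictors leaves $\rho$ unchanged. Theorem 4 concerns fixed $p$ and known $r$ and $\beta$. The second stage of its estimator is linear least squares, but the first stage searches a net and is not computationally efficient.

## Supplementary Materials

Meromorphic functions below are defined on the appropriate power of $\Omega$ and are real at real points. For row vectors $w_k(x_k)$, we write $\Gamma_I$ for the matrix with rows $w_k(x_k)$, $k\in I$. We use the following theorem of Rado (1942), in the defect form of Perfect (1969).

**Rado's theorem.** *Let $\mathcal C_k$, $k\in R$, be finitely many subsets of a vector space. The largest number of independent vectors that can be chosen from distinct $\mathcal C_k$ is*

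$$\min_{B\subset R}\Big\{|B|+\dim\operatorname{span}\bigcup_{k\in R\setminus B}\mathcal C_k\Big\}. \tag{S.1}$$

### S1. Frames

A *frame* is a pair of disjoint sets $(I,J)$, with $|I|=\rho$, having the following property. For some $h_l$ and $z_l\in[0,1]^J$, the matrix $N(x)$ with columns $\nabla_Im_{h_l}(z_l,x_{J^c})$, $l=1,\dots,\rho$, has $\det N\not\equiv0$. A frame permits cancellation:

$$b\,\nabla_Im=0\text{ and }b\text{ is free of }x_J\quad\Longrightarrow\quad b=0\text{ wherever }\det N\ne0. \tag{S.2}$$

**Lemma 1.** *There is a frame with $|J|\le\rho-1$, and one with $J=\emptyset$ if $d=\rho$. For every frame and every $k\notin I\cup J$, there is a meromorphic row $c_k$, depending only on $(x_k,x_I)$ and holomorphic where $\det N\neq0$, such that*

$$\partial_km=c_k(x_k,x_I)\,\nabla_Im . \tag{S.3}$$

**Proof.** If $d=\rho$, take for $I$ any $\rho$ independent rows of $\nabla m$. In general, some $\mathcal G_A(x_A)$ has dimension $\rho$ and projects onto some $R^I$ with $|I|=\rho$. Then $\mathcal G_I(x_I)=R^I$ for generic $x_I$.

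For $J\subset I^c$, let $V_J(x)$ be the span of the columns of $\nabla_Im$ as $x_J$ varies, and let $s(J)$ be its largest dimension. We have $s(\emptyset)\ge1$. Suppose that $s(J\cup\{k\})=s(J)$ for all $k\notin I\cup J$, and take a box on which $\dim V_J=s(J)$. On this box $V_J=V_{J\cup\{k\}}$ for each such $k$, so $V_J$ depends only on $x_I$. By analyticity it contains $\mathcal G_I(x_I)$, and $s(J)=\rho$. Hence, as long as $s(J)<\rho$, adding one suitable variable increases $s(J)$. This gives the frame.

Where $\det N\ne0$, the space $\mathcal G_{I\cup\{k\}}(x_I,x_k)$ projects onto $R^I$ and has dimension at most $\rho$. It is therefore the graph of a linear functional $c_k$, which depends only on $(x_k,x_I)$. Finally, $c_k=(\partial_km_{h_l}(z_l,x_{J^c}))_{l\le\rho}\,N^{-1}$ is meromorphic. ∎

### S2. From a differential identity to sufficiency

The next lemma turns a local additive representation into conditional independence. The use of extension across codimension two for this purpose is familiar from the singular Frobenius theorem of Malgrange (1977).

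**Lemma 2.** *Let $w_k$, $k\in R$, be meromorphic rows of length $q\ge1$. Suppose that $\Gamma_R$ has generic rank $q$ after any one row is deleted, and that*

$$\partial_km=w_k(x_k)\,G(x),\qquad k\in R, \tag{S.4}$$

*with $G$ meromorphic. Then there are regular $f_k$, with $f_k'=w_k$ almost everywhere, such that $Y\perp X\mid(X_{R^c},\sum_{k\in R}f_k(X_k))$.*

**Proof.** Consider the sets $K\subset R$ of size $q$ with $\det\Gamma_K\not\equiv0$. For each, choose a holomorphic $\Delta_K(x_K)\not\equiv0$ such that $\Gamma_K$ is holomorphic and invertible where $\Delta_K\ne0$. The components of $D_K=\Gamma_K^{-1}\nabla_K$ are the coordinate vector fields of the local chart $x_K\mapsto\sum_{k\in K}\int w_k$.

Near a generic point, (S.4) gives $m=g(x_{R^c},v)$ with $v=\sum_{k\in R}\int w_k$. For a multi-index $\alpha$, the function $m^{(\alpha)}=D_K^\alpha m$ equals $\partial_v^\alpha g$ there. By the identity theorem, it does not depend on $K$, and

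$$\partial_km^{(\alpha)}=\sum_{s=1}^qw_{ks}\,m^{(\alpha+e_s)}. \tag{S.5}$$

It follows that $m^{(\alpha)}$ is holomorphic off $\bigcap_K\{\Delta_K=0\}$. An irreducible hypersurface in this intersection would be a component of each cylinder $\{\Delta_K=0\}$. It would thus be invariant under changes of any coordinate outside $K$. Every coordinate lies outside some $K$, so no such hypersurface exists. By Riemann's second extension theorem, $m^{(\alpha)}$ is holomorphic on $\Omega^p$.

Fix $K$. Each point of $[0,1]^K$ is the center of a small complex disc whose boundary avoids $\{\Delta_K=0\}$, and small translates of that disc have the same property. By compactness and the maximum principle, there is a compact $\mathcal K\subset\{\Delta_K\ne0\}$ with $\sup_{[0,1]^K}|f|\le\sup_{\mathcal K}|f|$ for all holomorphic $f$ on $\Omega^K$.

For some $\eta\in(0,1/4)$, the local chart at each point of $\mathcal K$ has an inverse on a polydisc of radius $3\eta$, with values in a fixed compact subset of $\Omega^K$. Cauchy's inequality gives

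$$|m_h^{(\alpha)}|\le C_h\,\alpha!\,(3\eta)^{-|\alpha|}$$

on $\mathcal K\times[0,1]^{K^c}$, and hence on $[0,1]^p$. Thus $M(x,v)=\sum_\alpha m^{(\alpha)}(x)v^\alpha/\alpha!$ converges for $x$ in the cube and $|v|_\infty<3\eta$. By (S.5), $\partial_kM=w_k\nabla_vM$ away from the poles of $w_k$.

For each $k\in R$, divide $[0,1]$, up to countably many points, into countably many open intervals on which $\int|w_k|_\infty\le\eta/p$. Let $c_R$ be the center of a product of such intervals, and put $F_c(x)=\sum_{k\in R}\int_{c_k}^{x_k}w_k$. For $x$ in this cell, $M(y,F_c(x)-F_c(y))$ has zero derivative in $y_R$ on the cell. Therefore

$$m(x)=M(x,0)=M\big((x_{R^c},c_R),F_c(x)\big).$$

On the $l$th interval for $x_k$, define $f_k=\int_{c_k}^{x_k}w_k+2^{lp+k}e_1$. The integer nearest to the first component of $\sum f_k$ identifies the cell, through its binary expansion. So $\sum f_k$ determines both $c_R$ and $F_c(x)$, and together with $x_{R^c}$ it determines $m(x)$. ∎

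### S3. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take the frame of Lemma 1 and let $R=(I\cup J)^c$. Choose an interior point $x^0$ with $\det N(x^0)\ne0$. For $k\in R$, let $Z_k$ be the finite set of $t\in[0,1]$ for which $\det N$ vanishes when $x_k^0$ is replaced by $t$. Put

$$\mathcal C_k=\{c_k(t,\cdot):t\notin Z_k\}.$$

We regard these as subsets of the real vector space of meromorphic rows on $\Omega^I$ that are holomorphic at $x_I^0$. Taylor coefficients at $x_I^0$ separate the elements of this space. Each Taylor coefficient of $c_k(t,\cdot)$ is meromorphic in $t$ and continuous off $Z_k$.

We claim that $\rho+1$ vectors from distinct $\mathcal C_k$ are always dependent. Suppose that $c_k(x_k,\cdot)$, $k\in A$, are independent, where $|A|=\rho+1$. Independence is an open condition on $x_A$, so we may assume that $x_A$ is part of a point $x$ with $\det N(x)\ne0$. Since $\dim\mathcal G_A(x_A)\le\rho$, there is $\xi\ne0$ with $\sum_{k\in A}\xi_k\partial_km(x_A,\cdot)\equiv0$. By (S.3) and (S.2), $\sum\xi_kc_k(x_k,\cdot)$ vanishes near $x_I$, and hence identically. This contradiction proves the claim.

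The minimum in (S.1) is therefore at most $\rho$. Choose a minimizer $B$ of largest size. Let $R'=R\setminus B$, and let $b_1,\dots,b_q$ be a basis of the span of the $\mathcal C_k$, $k\in R'$. Then $|B|+q\le\rho$. If $q=0$, then $m$ is free of $x_{R'}$. Otherwise, write

$$c_k(t,\cdot)=\sum_{s=1}^qw_{ks}(t)\,b_s,\qquad k\in R'.$$

Each $w_{ks}(t)$ is a fixed linear combination of Taylor coefficients of $c_k(t,\cdot)$, so it is meromorphic. By (S.3), identity (S.4) holds on $R'$, where $G$ has rows $b_s\nabla_Im$.

Suppose that $\Gamma_{R'\setminus\{k\}}$ had generic rank less than $q$ for some $k\in R'$. Rado's theorem would give $B'\subset R'\setminus\{k\}$ for which the expression in (S.1), for the family $R'\setminus\{k\}$, is at most $q-1$. Then $B\cup B'\cup\{k\}$ would be a larger minimizer, which is impossible.

Lemma 2 now applies to $R'$. Take $S=I\cup J$ and $F=(x_B,\sum_{k\in R'}f_k)$. Sharpness was shown in Section 4.1. ∎

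**Proof of Theorem 2.** We first obtain (S.4) near a point $x^0$, for all $k$ and with $q=\rho$.

*Under* (C). Lemma 1, applied within each group, gives frames $(I_a,J_a)$, $a=1,2,3$, with disjoint sets $S_a=I_a\cup J_a$. Choose $x^0$ where all three determinants are nonzero. Let $c_{ka}$ be the row in (S.3) for frame $a$, and let $C_{ba}(x_{I_b},x_{I_a})$ have rows $c_{ka}$, $k\in I_b$. Thus $\nabla_{I_b}m=C_{ba}\nabla_{I_a}m$. By (S.2),

$$C_{ab}C_{ba}=\mathrm{Id},\qquad c_{kb}C_{ba}=c_{ka}\quad(k\notin S_a\cup S_b). \tag{S.6}$$

In particular, $C_{12}C_{23}=C_{13}$ and $C_{31}C_{12}=C_{32}$.

For $a=1,2$, define $W_a(x_{I_a})=C_{a3}(x_{I_a},x^0_{I_3})$. These matrices are invertible, and $W_1=C_{12}W_2$. Put $W_3=C_{31}W_1=C_{32}W_2$. The first expression is free of $x_{I_2}$ and the second is free of $x_{I_1}$, so $W_3$ depends only on $x_{I_3}$. We now have $C_{ba}W_a=W_b$ for all $a\ne b$, and so $G=W_a^{-1}\nabla_{I_a}m$ does not depend on $a$.

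Every $k$ lies outside two of the sets, say $S_a$ and $S_b$. By (S.6), $c_{ka}W_a=c_{kb}W_b$. The left side depends only on $(x_k,x_{I_a})$ and the right side only on $(x_k,x_{I_b})$. The common value is therefore a function $w_k(x_k)$. This gives (S.4), with $\Gamma_{I_a}=W_a$.

*Under* (D). Choose $\rho$ components $T$ of $m$ and an interior point $x^0$ at which $\nabla T$ has rank $\rho$ after any two rows are deleted. Near $x^0$, $m$ is a function of $T$.

Let $A=\{k\}^c$. The columns of $\nabla_AT$ span $\mathcal G_A(x_A)$, which is free of $x_k$. The columns of $\nabla_A\partial_kT$ therefore lie in their span, so that locally

$$\partial_kT=V_k(x_k,T)$$

for an analytic $V_k$. For $k\ne l$, equality of mixed derivatives shows that the Lie bracket of $V_k(x_k,\cdot)$ and $V_l(x_l,\cdot)$ vanishes at $T(x)$. By (D), $(x_k,x_l,T)$ is a submersion, so these vector fields commute identically.

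Choose $\rho$ of the fields $V_k(x_k^0,\cdot)$ that are independent at $T(x^0)$. Since they commute, they are the coordinate fields of a chart $\Psi$. All the $V_k(x_k^0,\cdot)$ commute with them, and are thus constant in this chart. For each $k$, those with index $l\ne k$ still span $R^\rho$. As $V_k(t,\cdot)$ commutes with these, it too is a constant field, say $w_k(t)$. Hence $\partial_k\Psi(T)=w_k(x_k)$, which gives (S.4).

*Conclusion.* In both cases, each $k$ is avoided by a frame $(I,J)$ with $\det N(x^0)\ne0$. The matrix $\Gamma_I(x^0)$ is invertible, and $w_k(t)=c_k(t,x_I^0)\Gamma_I(x^0)$. Thus $w_k$ and $G=\Gamma_I^{-1}\nabla_Im$ extend meromorphically, (S.4) persists, and Lemma 2 gives an additive reduction with $\rho$ components. It satisfies Theorem 3(i) under (C), and Theorem 3(iii) under (D), which yields (2.2). Sharpness was shown in Section 4.1. ∎

### S4. Proof of Theorem 3

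Let $\Gamma$ and $\tilde\Gamma$ have rows $f_k'$ and $\tilde f_k'$. Let $\mathcal C_k$ be the set of values of $(f_k'(t),\tilde f_k'(t))$, with $t$ in an open set of full measure on which both functions are $C^1$. Choose a minimizer $B$ in (S.1), and let $\mathcal L\subset R^{2r}$ be the span of the $\mathcal C_k$, $k\notin B$.

The matrix $(\Gamma,\tilde\Gamma)$ has rank $|B|+\dim\mathcal L$ on a nonempty open set. There, its rows outside $B$ span $\mathcal L$, and no row in $B$ is a combination of other rows. We work on a small box in this set on which every basis is independent, $\nabla m$ has its generic rank, and (2.1) holds for all blocks of both reductions. On this box, $m=g(F)$ with $g\in C^1$, and $\nabla m=\Gamma G$ with $G=\nabla g(F)$. We use the following fact.

(∗) If the coordinates of a basis vary in an open set while the others are fixed, the columns of $G$ span $R^r$.

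Indeed, otherwise $v\nabla g=0$ on an open set for some row $v\ne0$, and so $vG=0$ on a smaller box. By analyticity of $m$, we would have $\mathcal G_A(x_A)\subset\Gamma_Av^\perp$ for every $A$ and an open set of $x_A$. This contradicts $\rho=r$. Conversely, if $I$ and $I'$ are disjoint bases, (∗) for $I'$ gives $d(I)=r$. This proves the remark before Theorem 3.

We next show that $B^c$ contains a basis.

In case (i), fix $k$, choose disjoint bases $I,I'$ avoiding it, and let $A=I\cup\{k\}$. By (∗), $\mathcal G_A=\operatorname{col}\Gamma_A$ has dimension $r$. By (2.1), it also equals $\operatorname{col}\tilde\Gamma_A$. Row $k$ of $(\Gamma,\tilde\Gamma)$ is then a combination of the rows in $I$. Hence $B=\emptyset$.

In case (iii), $\operatorname{col}\Gamma=\operatorname{col}\nabla m=\operatorname{col}\tilde\Gamma$. Since each $k$ is avoided by a basis, again $B=\emptyset$.

In case (ii), the two column spaces share a nonzero column of $\nabla m$. Thus $|B|+\dim\mathcal L\le2r-1<p$, and the rows outside $B$ are dependent. As any $r$ rows are independent, $|B^c|>r$.

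Now suppose that $\xi^T(\Gamma,\tilde\Gamma)=(v,0)$ at a point of the box. By (2.1) for $\tilde F$,

$$vG=\xi^T\nabla m=0. \tag{S.7}$$

If $(v,0)\in\mathcal L$, then (S.7) holds throughout the box, and (∗) gives $v=0$. So $\mathcal L$ projects injectively to the second factor. It projects onto the first, because $B^c$ contains a basis. Hence $\mathcal L=\{(v,v\Lambda):v\in R^r\}$ with $\Lambda$ invertible.

If $k\in B$, then row $k$ is congruent modulo $\mathcal L$ to $(v,0)$, where $v=f_k'(x_k)-\tilde f_k'(x_k)\Lambda^{-1}$. This $v$ is free of $x_{B^c}$, so (S.7) and (∗) give $v=0$. Row $k$ then lies in $\mathcal L$, a contradiction. Thus $B=\emptyset$ and every $\mathcal C_k$ lies in $\mathcal L$, which is (2.2). Sharpness was shown in Section 4.2. ∎

### S5. Proof of Theorem 4

Constants depend only on $\mathcal M$, and $\|\cdot\|_2$ refers to Lebesgue measure on the cube. We code $Y$ by its vector of indicators.

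*Step 1: structure.* By (E) and (F), identity (S.3) holds throughout $U$ for $k\notin S_a=I_a\cup J_a$, with

$$c_{ka}=\Big(\int\partial_km(\nabla_{I_a}m)^Tdx_{J_a}\Big)\Big(\int\nabla_{I_a}m(\nabla_{I_a}m)^Tdx_{J_a}\Big)^{-1}.$$

These rows are bounded in $C^{\beta-1}$, and cancellation holds at every point. The argument under (C) in Section S3 therefore applies pointwise. It gives $\partial_km=w_kG$, with $w_k$, $G$, and $\Gamma_{I_a}^{-1}$ bounded in $C^{\beta-1}$.

Let $f_k=\int_0^{x_k}w_k$ and $F=\sum f_k$. By the inverse function theorem, $x\mapsto(F(x),x_{I_1^c})$ is a $C^\beta$ chart, with uniform bounds, on a neighborhood of fixed size of each point of the cube. In this chart, $m$ depends only on $F$. Taking a fine enough grid and extending by a cutoff function gives $m=g_Q(F)$ and $G=\nabla g_Q(F)$ on each cell.

Since $\Gamma_{I_3}^{-1}$ is bounded and the $w_k$ are Lipschitz, for each column $\lambda$ some $k\in I_3$ has $|w_k\lambda|\ge c|\lambda|$ on an interval of fixed length. Consequently, for all $\Lambda$ and all step functions $s_k$ on the grid,

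$$\sum_{k\in I_3}\|f_k\Lambda-s_k\|_2\ge c|\Lambda| . \tag{S.8}$$

*Step 2: a stability inequality.* Let $\mathcal N=\{F\Lambda+s\}$, with $\Lambda$ and $s$ as in the theorem. Let $\mathcal X_0$ be the set where $x_{I_1}$ or $x_{I_2}$ has all its coordinates in the middle halves of grid intervals. Let $\delta=\sum\delta_k(x_k)$ be bounded and $R^r$-valued, and let $\psi$ be a bounded function of $F$ on each cell. We claim that

$$\operatorname{dist}_2(\delta,\mathcal N)\le C\|u\|_{L^2(\mathcal X_0)},\qquad u=\psi+\delta G. \tag{S.9}$$

By approximation, we may take $\delta$ smooth and $\psi$ a smooth function of $F$ on each cell. Fix $a\in\{1,2\}$ and $k\notin S_a$. Within cells, $D=\partial_k-c_{ka}\nabla_{I_a}$ annihilates $F$, and hence $\psi$ and $G$. Thus

$$Du=\big(\delta_k'-w_k\Gamma_{I_a}^{-1}\nabla_{I_a}\delta\big)G .$$

Let $\varphi(x_{I_a})$ be a fixed smooth density supported in a product of middle halves, and put $W=\varphi\,G^T(\int GG^Tdx_{J_a})^{-1}$. This matrix is bounded in $C^1$. Multiply the last display by $W$, integrate over all variables except $x_k$, and integrate by parts in $x_{I_a}$. On each grid interval,

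$$\delta_k'-w_k\Lambda_a=\frac{d}{dx_k}\int uW+\int u\Big\{\sum_{i\in I_a}\partial_i\big((c_{ka})_iW\big)-\partial_kW\Big\},$$

where $\Lambda_a=\int\varphi\,\Gamma_{I_a}^{-1}\nabla_{I_a}\delta$ is constant. It follows that $\delta_k-f_k\Lambda_a$ is within $C\|u\|_{L^2(\mathcal X_0)}$ of a step function. For $k\in I_3$ this holds for both values of $a$, so (S.8) gives $|\Lambda_1-\Lambda_2|\le C\|u\|_{L^2(\mathcal X_0)}$. Every $k$ lies outside $S_1$ or $S_2$, and (S.9) follows.

*Step 3: the pilot.* By Step 1, the regression functions in $\mathcal M$ have sup-norm entropy $O(t^{-r/\beta})$ at scale $t$. On half of the sample, let $\hat m$ be the least squares estimator over a minimal $n^{-\beta/(2\beta+r)}$-net chosen within the class. For a bounded response and a finite bounded class, the risk of least squares is at most a constant times the approximation error plus $n^{-1}$ times the log cardinality (Györfi et al. (2002, Chapter 11)). This gives the first rate.

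The interpolation inequality $\|\nabla e\|_2\le C(t^{-1}\|e\|_2+t^{\beta-1}\|e\|_{C^\beta})$ then gives

$$\|\nabla(\hat m-m)\|_2=O_p\big(n^{-(\beta-1)/(2\beta+r)}\big)=O_p(\epsilon),\qquad \epsilon=n^{-1/4}.$$

Also, $\hat m-m\to0$ in $C^1$ on the cube, in probability and uniformly over $\mathcal M$. Hats will denote the objects that Steps 1 and 2 attach to $\hat m$, and we use the sets $I_a,J_a$ of $\hat m$. With probability tending to one, these sets satisfy (F) for $m$ on the cube, with $2L$ in place of $L$.

For $k\notin S_a$,

$$(\partial_k-\hat c_{ka}\nabla_{I_a})(m-\hat m)=(w_k-\hat w_kP_a)G,\qquad P_a=\hat\Gamma_{I_a}^{-1}\Gamma_{I_a}.$$

Integrating the square first over $x_{J_a}$ gives $\|w_k-\hat w_kP_a\|_2=O_p(\epsilon)$. Taking $k\in I_3$ yields $\|P_1-P_2\|_2=O_p(\epsilon)$. These two matrices depend on disjoint variables, so both are within $O_p(\epsilon)$ in $L^2$ of a suitable value $\Lambda_0$ of $P_1$. The matrix $\Lambda_0$ and its inverse are bounded. Replace $F$ by $F\Lambda_0^{-1}$, which changes the loss by at most a constant factor. Then

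$$\|F-\hat F\|_\infty+\|G-\hat G\|_2=O_p(\epsilon). \tag{S.10}$$

*Step 4: a linear correction.* We use a partially linear series regression with an undersmoothed nuisance part, as in Donald and Newey (1994). Condition on the first half of the sample.

Divide $R^r$ into cubes of side $b=n^{-1/(2\beta)}$. For each cell $Q$, retain those cubes $Z$ that meet $\hat F(Q\cap\hat{\mathcal X}_0)$. Let $\mathcal X\supset\hat{\mathcal X}_0$ be the union of the retained sets $Q\cap\hat F^{-1}(Z)$. By the inverse function theorem in $x_{I_1}$ or $x_{I_2}$, for large $n$ the image under $\hat F$ of Lebesgue measure on $Q$ has a density bounded above and below on every retained $Z$.

Let $\mathcal S$ consist of the $R^H$-valued functions that are polynomials in $\hat F$, of degree at most $\lceil\beta\rceil$, on each retained set. Let $\mathcal P$ consist of the $R^r$-valued additive piecewise polynomials of the same degree, on a regular refinement of the grid with $K\asymp n^{1/(2\beta+1)}$ intervals per coordinate. Put $\mathcal D=\mathcal P\cap\hat{\mathcal N}^\perp$. Using the observations of the second half that fall in $\mathcal X$, fit $Y$ by least squares over

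$$\mathcal W=\{\psi+\delta\hat G:\psi\in\mathcal S,\ \delta\in\mathcal D\},$$

and set $\tilde F=\hat F+\hat\delta$.

For $u=\psi+\delta\hat G\in\mathcal W$, inequality (S.9) for $\hat m$ gives $\|\delta\|_2+\|\psi\|_{L^2(\mathcal X)}\le C\|u\|_{L^2(\mathcal X)}$. Hence

$$\sup_{\mathcal X}|u|^2\le C(K+b^{-r})\|u\|^2_{L^2(\mathcal X)}.$$

Since $(K+b^{-r})\log n=o(n)$, the matrix Chernoff inequality (Tropp (2012)) shows that, with probability tending to one, the empirical Gram matrix of $\mathcal W$ is at least half its expectation. Writing $\|\cdot\|_n$ for the empirical norm restricted to $\mathcal X$, we obtain

$$\|\delta\|_2\le C\|\psi+\delta\hat G\|_n\qquad\text{for all }\psi\in\mathcal S,\ \delta\in\mathcal D. \tag{S.11}$$

Decompose $F-\hat F=\delta_0+\hat F\Lambda+s$ with $\delta_0\perp\hat{\mathcal N}$. By (S.8) and (S.10), $|\Lambda|$, $\|s\|_\infty$, and $\|\delta_0\|_\infty$ are $O_p(\epsilon)$. Taylor's formula and (S.10) give, in $L^2$,

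$$m=\big\{g_Q(\hat F)+(\hat F\Lambda+s)\hat G\big\}+\delta_0\hat G+O_p(\epsilon^2).$$

The term in braces is a function of $\hat F$ on each cell. It is within $O_p(b^\beta+\epsilon b^{\beta-1})=O_p(n^{-1/2})$ of $\mathcal S$.

Let $\Pi$ be the $L^2$ projection onto $\mathcal P$. Then $\|\delta_0-\Pi\delta_0\|_2=O_p(K^{-\beta})$. For $\nu\in\hat{\mathcal N}$, we have $\langle\Pi\delta_0,\Pi\nu\rangle=\langle\Pi\delta_0-\delta_0,\nu\rangle$, and $\|\Pi\nu\|_2\ge\|\nu\|_2/2$ for large $n$. Removing the component of $\Pi\delta_0$ in $\Pi\hat{\mathcal N}$ therefore gives $\delta^*\in\mathcal D$ with $\|\delta^*-\delta_0\|_2=O_p(K^{-\beta})$. Thus, on $\mathcal X$,

$$Y=\psi^*+\delta^*\hat G+e+\varepsilon,\qquad \|e\|_n=O_p(K^{-\beta}+n^{-1/2}),$$

where $\psi^*\in\mathcal S$ and $\varepsilon=Y-m(X)$.

Let $\Pi_n$ be the empirical projection onto the orthogonal complement of $\mathcal S$ in $\mathcal W$. Its rank is $O(K)$, and it depends on the second half of the sample only through the predictors. Hence $\|\Pi_n\varepsilon\|_n^2=O_p(K/n)$. The normal equations give $\Pi_n(e+\varepsilon)=\psi+(\hat\delta-\delta^*)\hat G$ for some $\psi\in\mathcal S$. By (S.11),

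$$\|\hat\delta-\delta_0\|_2=O_p\big(K^{-\beta}+\sqrt{K/n}\big).$$

Finally, $F=(\hat F+\delta_0)(\mathrm{Id}+\Lambda)+s-\delta_0\Lambda$, and $\delta_0\Lambda=O_p(n^{-1/2})$. This proves the second rate.

*Step 5: lower bounds.* Take $X$ uniform and $F^0_i=\sum_{l=0}^5x_{lr+i}$, $i=1,\dots,r$. Let $m_1=g^0(F^0)$, where $g^0(v)=1/H+\lambda\sum_ie^{v_i}$ and $\lambda>0$ is small. Let $m_2=2/H-m_1$, and let the other probabilities be $1/H$. With the six consecutive blocks of size $r$ as the sets in (F), this model lies in $\mathcal M$ for large $L$. So do all small $C^\beta$ perturbations of $g^0$, and all small additive $C^\beta$ perturbations of $F^0$.

Perturbing $g^0$, on a cube where $F^0(X)$ has density bounded below, is an ordinary $r$-dimensional regression problem. Perturbing $F_1^0$ by $\theta(x_1)$ is a one-dimensional one. In the latter problem, take sums of mean-zero bumps, each supported inside a grid interval. The unperturbed blocks control $\Lambda$. Modulo step functions, the index spaces for $\theta$ and $\theta'$ are therefore separated by $c\|\theta-\theta'\|_2$, while the Kullback–Leibler divergence is at most $Cn\|\theta-\theta'\|_2^2$. The Varshamov–Gilbert bound and Fano's inequality (Tsybakov (2009, Section 2.6)) give the two stated rates. ∎

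## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* **27**, 384-392.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**, 3099-3132.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **5**, 111-150.

arXiv:2612.09318 (2026). Global identifiability of shallow Kolmogorov-Arnold networks. Preprint.

arXiv:2612.38050 (2026). Uniqueness of shallow Kolmogorov-Arnold networks: sparse nodes, few inputs, and exact reconstruction. Preprint.

Barankin, E. W. and Maitra, A. P. (1963). Generalization of the Fisher-Darmois-Koopman-Pitman theorem on sufficient statistics. *Sankhyā A* **25**, 217-244.

Chernikov, A., Peterzil, Y. and Starchenko, S. (2024). Model-theoretic Elekes-Szabó for stable and o-minimal hypergraphs. *Duke Math. J.* **173**, 419-512.

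Chiaromonte, F., Cook, R. D. and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. *Ann. Statist.* **30**, 475-497.

Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*, 16-26. Stanford University Press.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30-40.

Draisma, J. and Kuttler, J. (2014). Bounded-rank tensors are defined in bounded degree. *Duke Math. J.* **163**, 35-63.

Goldberg, V. V. (1988). *Theory of Multicodimensional (n+1)-Webs*. Kluwer, Dordrecht.

Gorman, W. M. (1968). The structure of utility functions. *Rev. Econom. Stud.* **35**, 367-390.

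Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35**, 2589-2619.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* **39**, 399-409.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18**, 95-138.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Ann. Statist.* **41**, 221-249.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* **15**, 361-373.

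Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-327.

Lian, H. and Wang, Q. (2016). Kernel additive sliced inverse regression. *Statist. Sinica* **26**, 527-546.

Malgrange, B. (1977). Frobenius avec singularités, 2. Le cas général. *Invent. Math.* **39**, 67-89.

Perfect, H. (1969). Independence spaces and combinatorial problems. *Proc. London Math. Soc.* **19**, 17-30.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* **13**, 83-89.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
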